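\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Polynomial-Time Secure Estimation against Moving Sensor Attacks for Nonderogatory Systems with Spectrum in a Narrow Sector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who corrupts different sensors at different times need not leave any sensor with a clean record. For linear systems with distinct positive eigenvalues, Chang, Hu and Tomlin showed that an eigenvector test guarantees uniqueness of the state under such attacks, given a long enough window. Their theorem does not guarantee that the state can be found efficiently. In this paper, we supply that guarantee, for a larger class of systems and for windows of length at least $c_0n^{1+\eps}$. Here $n$ is the state dimension, $\eps>0$ is any fixed number, and $c_0$ depends only on $\eps$. We assume that the system is rational and nonderogatory, and that its eigenvalues are nonzero with arguments bounded by a small constant depending only on $\eps$. Their moduli and spacing are unrestricted. On every such window, whenever some decoder corrects $q$ attacks per step, a deterministic polynomial-time decoder does so too. Under bounded measurement noise, its error is bounded independently of the attack. The proof rests on a list decoder for linear recurrences with roots in a narrow sector, which tolerates any fixed fraction of adversarial errors below one. The constants are large, and the result is a theoretical one.
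\end{abstract}

\begin{IEEEkeywords}
Cyber-physical systems, Computational complexity, List decoding, Secure estimation
\end{IEEEkeywords}

\section{Introduction}

The sensors of a cyber-physical system often report over links that an attacker can reach. Secure estimation asks for the true state when some of the reports have been replaced by arbitrary values. Two questions arise: whether the reports still determine the state, and whether the state can be computed without trying every attack pattern.

Both are well understood when the attacked sensors are fixed. Fawzi, Tabuada and Diggavi \cite{FTD} characterized when the state is determined. Mao, Mitra, Sundaram and Tabuada \cite{Mao} showed that reconstruction is NP-hard in general. They also showed that, if every eigenvalue has geometric multiplicity one, it takes polynomial time whenever it is possible. Their method uses sensors that are never attacked.

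Chang, Hu and Tomlin \cite{CHT} allowed the attacked sensors to change at every step. Their main theorem answers the first question for systems with distinct positive eigenvalues. For computation they proposed $l_1$ minimization, which can fail under the hypotheses of the theorem (Section \ref{sec:example}). Liu et al.\ \cite{Liu} gave convex decoders that succeed under additional relaxation conditions. Li et al.\ \cite{Li} designed a recursive estimator with bounded error, which is a different goal from exact reconstruction on a finite window. We know of no published polynomial-time decoder that corrects the full number of errors in \cite{CHT}, for all systems considered there, from a window of polynomial length.

In this paper, we construct such a decoder.

\subsection{Contributions}
Fix $\eps>0$. The following results concern rational systems and windows of length $T\ge c_0n^{1+\eps}$.
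\begin{enumerate}
\item We strengthen the conclusion of \cite[Theorem 1]{CHT} from uniqueness to polynomial-time recovery, with no loss in the number of errors (Corollary \ref{cor:pos}). The window does not depend on the eigenvalues.
\item We allow Jordan blocks (one per eigenvalue) and complex eigenvalues in a sector of fixed small angle. In this class, correctability and polynomial-time correctability are equivalent (Theorem \ref{thm:main}). This is a counterpart, for moving attacks, of the result of \cite{Mao}.
\item We give a noise-tolerant list decoder for a single sensor, which needs only a fixed positive fraction of the samples to be clean (Proposition \ref{prop:list}). Here the angle and the constant also depend on that fraction.
\end{enumerate}

\subsection{Organization of the Paper}
Section \ref{sec:overview} reviews earlier results. Section \ref{sec:main} states the main theorem and its consequences. Section \ref{sec:design} builds the decoder from the single-sensor result, which is proved in the Appendix. Section \ref{sec:example} gives an example on which $l_1$ decoding fails.

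\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the maximum norm, $\supp(z)$ is the set of nonzero positions of $z$, and $c_j^\top$ is row $j$ of $C$.
\item $\Sigma_\vartheta=\{\lambda\in\mathbb C\setminus\{0\}:|\arg\lambda|\le\vartheta\}$. A matrix is \emph{nonderogatory} if all its eigenvalues have geometric multiplicity one.
\item Inputs are rational numbers written in binary. Polynomial time means a number of bit operations polynomial in the input length.
\item A quantity is \emph{moderate} if it is at most $2^P$, where $P$ is a fixed polynomial in $T$ and the bit length of the system or recurrence. The symbols $\kappa,\kappa_1,\dots$ denote such bounds. They can be computed in advance and do not depend on the state, the attack or the noise.
\end{itemize}

\section{Overview}\label{sec:overview}

\subsection{Uniqueness under Moving Attacks \cite{CHT}}
For $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$, let $\Phi=[C;CA;\dots;CA^{T-1}]$.

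\begin{prop}[{\cite[Theorem 1]{CHT}}]\label{prop:CHT}
Suppose that $C$ has full rank, $(A,C)$ is observable, and $A$ has $n$ distinct positive eigenvalues with eigenvectors $v_i$. Put $s_i=|\supp(Cv_i)|$. Suppose that
\begin{equation}\label{eq:CHT}
T>\frac{(k-2)p+\min\mathcal S}{\max\mathcal S-2q}
\end{equation}
for every family $\mathcal S$ of $k\ge2$ of the numbers $s_i$. Then all $s_i$ exceed $2q$ if and only if $|\supp(\Phi z)|>2qT$ for all $z\neq0$.
\end{prop}

\subsection{Error Correction for Exponential Sums}
The clean output of one sensor satisfies a linear recurrence. It can be recovered from $n$ consecutive clean samples, but corrupting a $1/n$ fraction of the samples removes all such runs. In the related problem of sparse interpolation, Kaltofen and Pernet \cite{KP} search for clean arithmetic progressions instead. They note that positive real nodes give a much larger distance than their decoders can exploit. The polynomial-time algorithms of \cite{KKP,CD} tolerate a constant fraction of outliers at random positions.

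One step of our decoder uses the bivariate interpolation method of Ar, Lipton, Rubinfeld and Sudan \cite{ALRS,Sudan}, which Arora and Khot \cite{AK} studied for noisy real data. Lemma \ref{lem:split} is a finite-interval form of the classical exponential dichotomy argument \cite{Coppel}. Lemma \ref{lem:small} is in the spirit of the Tur\'an--Nazarov inequality for discrete sets \cite{FY}. Voting separately on each mode comes from \cite{Mao}. We prove the versions that we need, and take only the following standard facts as known.
\begin{itemize}
\item (Descartes) A nonzero real combination of $k$ functions $\lambda^t$ with distinct $\lambda>0$ has at most $k-1$ real zeros.
\item (Thom \cite{BPR}) The set on which all derivatives $Q',Q'',\dots$ of a real polynomial $Q$ have prescribed signs is empty, a point or an interval.
\item Polynomial time suffices for linear programming and continued-fraction rounding \cite{GLS}, factoring over $\mathbb Q$ \cite{LLL}, approximating polynomial roots \cite{Pan}, and solving systems of univariate polynomial sign conditions \cite{BPR}.
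\end{itemize}

\section{Efficient Secure Estimation under Moving Attacks}\label{sec:main}

\subsection{Problem Formulation}
The decoder knows $A$, $C$, an integer $q\ge1$ and a noise bound $\delta\ge0$. It receives
\begin{equation}\label{eq:model}
y^{(t)}=CA^tx+e^{(t)}+\eta^{(t)},\qquad \|\eta^{(t)}\|\le\delta,\qquad 0\le t<T,
\end{equation}
and has no prior information on $x\in\mathbb R^n$. A \emph{sample} is a pair $(j,t)$. It is \emph{clean} if $e^{(t)}_j=0$ and \emph{corrupted} otherwise.

\begin{Def}
In the \emph{per-step model}, a set of samples is admissible if it has at most $q$ elements at each time. In the \emph{total model}, it is admissible if it has at most $qT$ elements. In either model, $q$ errors are \emph{correctable after $T$ steps} if some map recovers $x$ from \eqref{eq:model} whenever $\delta=0$ and the corrupted set is admissible.
\end{Def}

Subtracting two explanations of the same data shows that correctability is equivalent to the following condition:
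\begin{equation}\label{eq:rank}
\text{$\Phi$ keeps rank $n$ when the rows in any two admissible sets are deleted.}
\end{equation}
In the total model, this says that $|\supp(\Phi z)|>2qT$ for all $z\ne0$.

\subsection{Reformulation as a List Decoding Problem}
Some sensors may be corrupted most of the time, so we ask each sensor only for a list of possible outputs. For a monic polynomial $\chi$, let $V_\chi$ be the space of real sequences that satisfy the linear recurrence with characteristic polynomial $\chi$.

\begin{prop}\label{prop:list}
Fix $\eps>0$ and $\gamma\in(0,1]$. There are constants $\vartheta>0$ and $c_*\ge1$ with the following property. Let $\chi\in\mathbb Q[z]$ be monic of degree $n$ with all roots in $\Sigma_\vartheta$, and let $T\ge c_*n^{1+\eps}$. Then, on the window $0\le t<T$:
\begin{enumerate}
\item[(a)] If $f\in V_\chi$ satisfies $|f(t)|\le\delta$ at $\gamma T$ or more times, then $|f(t)|\le\kappa\delta$ at all times.
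\item[(b)] Given $\chi$, rationals $y_0,\dots,y_{T-1}$ and $\delta>0$, a deterministic polynomial-time algorithm outputs a list of sequences. Every $f\in V_\chi$ with $|f(t)-y_t|\le\delta$ at $\gamma T$ or more times is within $\kappa\delta$ of some listed sequence at all times.
\end{enumerate}
\end{prop}

\subsection{Main Result and Comparison with \cite{CHT}}

\begin{thm}\label{thm:main}
For every $\eps>0$ there are constants $\vartheta,c_0>0$ and a deterministic polynomial-time decoder with the following property. Let $A$ and $C$ be rational, and let an integer $m\ge1$ be given such that
\begin{itemize}
\item $A^m$ is nonderogatory and has all its eigenvalues in $\Sigma_\vartheta$;
\item $T\ge c_0\,m\,n^{1+\eps}$.
\end{itemize}
Then, in either attack model, the following are equivalent:
\begin{enumerate}
\item[(i)] $q$ errors are correctable after $T$ steps;
\item[(ii)] whenever $\delta=0$ and the corrupted set is admissible, the decoder returns $x$.
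\end{enumerate}
If they hold, then for every $\delta$ and every admissible attack the output $\hat x$ satisfies $\|\hat x-x\|\le\kappa\delta$.
\end{thm}

The proof is in Section \ref{sec:design}. The case $m=1$ contains every rational system of Proposition \ref{prop:CHT}.

\begin{cor}\label{cor:pos}
Let $A$ and $C$ be rational, and let $A$ have $n$ distinct positive eigenvalues. Put $I_i=\supp(Cv_i)$ and $s_i=|I_i|$, and suppose that $2q<s_1\le\dots\le s_n$ after reordering. If $T\ge c_0n^{1+\eps}$ and
\begin{equation}\label{eq:Tstar}
T>\max_k\frac{\sum_{i<k}|I_i\cap I_k|}{s_k-2q},
\end{equation}
then the decoder corrects any $qT$ corrupted samples in polynomial time. Condition \eqref{eq:CHT} implies \eqref{eq:Tstar}.
\end{cor}
\begin{proof}
Write $z\neq0$ as $\sum_{i\le k}\alpha_iv_i$ with $\alpha_k\ne0$. By Descartes' rule, a sensor $j\in I_k$ reads zero at most $\#\{i<k:j\in I_i\}$ times. Hence
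\[
|\supp(\Phi z)|\ge s_kT-\sum_{i<k}|I_i\cap I_k|>2qT,
\]
and Theorem \ref{thm:main} applies. For $k\ge2$, the numerator in \eqref{eq:Tstar} is at most $s_1+(k-2)p$. The last statement follows by taking $\mathcal S=\{s_1,\dots,s_k\}$.
\end{proof}

\subsection{Discussion of the Conditions on $T$ and $A$}
Condition \eqref{eq:rank} forces $(p-2q)T\ge n$. At the maximal value $q=\lceil p/2\rceil-1$, every decoder therefore needs $T\ge n/2$. For this $q$, with $m=1$ and in the per-step model, our window is thus within a factor $O(n^\eps)$ of the shortest possible one, system by system. For the design recommended in \cite{CHT}, where $q$ is maximal and all $s_i=p$, condition \eqref{eq:CHT} requires $T>(n-1)p/2$. Our extra condition is then automatic once $n\ge2$ and $p\ge4c_0n^\eps$. For smaller $p$, our window can be longer than that of \cite{CHT}.

The parameter $m$ admits spectra outside the sector. For instance, $m=2$ covers $n$ nonzero real eigenvalues with distinct moduli. More generally, let $A$ be invertible and nonderogatory, and suppose that no ratio of distinct eigenvalues is a root of unity. Then every $A^m$ is nonderogatory. If $|\arg\lambda|$ takes $k$ values on the spectrum, Dirichlet's approximation theorem gives a valid $m\le\lceil2\pi/\vartheta\rceil^k$. The window condition of Theorem \ref{thm:main} is then polynomial in $n$ for $k=O(\log n)$.

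\section{Decoder Design}\label{sec:design}

Take $\vartheta$ and $c_*$ from Proposition \ref{prop:list} with $\gamma=1/900$, and put $c_0=2c_*$. The hypotheses of Theorem \ref{thm:main} are assumed throughout this section.

\subsection{Decoding Each Sensor}
Let $\|z\|_j=\max_{0\le t<T}|c_j^\top A^tz|$.

\begin{lem}\label{lem:sensor}
(a) If $|c_j^\top A^tz|\le\delta$ at $T/900$ or more times, then $\|z\|_j\le\kappa_1\delta$.

(b) For $\delta>0$, a list $\mathcal L_j\subset\mathbb Q^n$ can be computed in polynomial time with the following property. If sensor $j$ has at least $T/900$ clean samples, then $\|z-x\|_j\le\kappa_1\delta$ for some $z\in\mathcal L_j$.
\end{lem}
\begin{proof}
Let $\chi$ be the characteristic polynomial of $A^m$. For each residue $r$ modulo $m$, the sequence $\tau\mapsto c_j^\top A^{r+m\tau}z$ lies in $V_\chi$, and at least $c_*n^{1+\eps}$ of its terms fall in the window. A set of density at least $1/900$ in the window has at least that density in some residue class.

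The matrix $A$ is invertible and commutes with the nonderogatory matrix $A^m$. Hence each $A^{t-r}$ is a rational polynomial in $A^m$ of degree below $n$. Its coefficients are moderate by Cramer's rule. So $\|z\|_j$ is at most a moderate multiple of $\max_{\tau<n}|c_j^\top A^{r+m\tau}z|$. Part (a) now follows from Proposition \ref{prop:list}(a).

For (b), run Proposition \ref{prop:list}(b) on each residue class. For each listed sequence $g$, use linear programming to find a $z$ with $|c_j^\top A^{r+m\tau}z-g(\tau)|\le\kappa\delta$ for all $\tau<n$, if there is one. For some $r$ and $g$ the true state is feasible, and the corresponding $z$ has the required accuracy.
\end{proof}

\subsection{Separating the Modes}
Factor the characteristic polynomial of $A$ into powers of distinct irreducible rational polynomials. Let $\Pi_1,\Pi_2,\dots$ be the projectors of the corresponding primary decomposition. They are rational polynomials in $A$, and they sum to the identity. Put
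\[
\mathcal N_j=\{z:\|z\|_j=0\},\qquad J_i=\{j:\Pi_i\mathcal N_j=0\}.
\]
All these objects are computable in polynomial time.

\begin{lem}\label{lem:mode}
For $j\in J_i$, $\|\Pi_iz\|$ is at most a moderate multiple of $\|z\|_j$. If \eqref{eq:rank} holds, then $|J_i|\ge2q+1$.
\end{lem}
\begin{proof}
For $j\in J_i$, the rows of $\Pi_i$ lie in the rational span of the rows $c_j^\top A^t$. Cramer's rule gives the first statement.

Let $v$ be an eigenvector with algebraic entries in the complexified range of $\Pi_i$. The outputs generated by $\operatorname{Re}v$ and $\operatorname{Im}v$ are supported on $\supp(Cv)$ at all times. So \eqref{eq:rank} gives $|\supp(Cv)|>2q$. Since $A^m$ is nonderogatory, so is $A$. Every eigenvector in this range is therefore a multiple of a Galois conjugate of $v$, and is seen by the same sensors as $v$.

Suppose that $j\notin J_i$. Since $T\ge n$, the space $\mathcal N_j$ is $A$-invariant, and $\Pi_i\mathcal N_j$ is a nonzero invariant subspace of it. Its complexification contains one of these eigenvectors, so $c_j^\top v=0$. Thus $\supp(Cv)\subset J_i$.
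\end{proof}

\subsection{Combining the Sensors}
A vote on one mode can be nearly tied. This happens only when the attacker spends almost the whole budget on that mode, and then the vote reveals the corrupted set approximately. One guess therefore settles all modes at once.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) fails, then \eqref{eq:rank} fails. Two distinct rational states then explain the same rational data, so (ii) fails. Now assume (i), and first let $\delta>0$. Let $\mathcal E$ be the corrupted set and put $\sigma=qT/5$, so that $|\mathcal E|\le5\sigma$. Shrink each $J_i$ to exactly $2q+1$ sensors.

\emph{1) Groups.} Say that $z$ matches $(j,t)$ if $|y_j^{(t)}-c_j^\top A^tz|\le(\kappa_1+1)\delta$. While some $z\in\mathcal L_j$ matches at least $T/30$ unassigned samples of sensor $j$, assign those samples to a new group with label $z$. Each sensor gets at most $30$ groups. By Lemma \ref{lem:sensor}(b), fewer than $T/30$ of its clean samples stay unassigned.

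Call a group \emph{sound} if it has at least $T/900$ clean samples. At most $T/15$ clean samples of each sensor lie outside sound groups. Over $J_i$, their number is at most $(2q+1)T/15\le\sigma$. By Lemmas \ref{lem:sensor}(a) and \ref{lem:mode}, the label $z$ of a sound group of a sensor in $J_i$ satisfies $\|\Pi_i(z-x)\|\le\kappa_2\delta$.

\emph{2) Votes.} The \emph{options} for mode $i$ are the vectors $\Pi_iz$, where $z$ labels a group of a sensor in $J_i$. For an option $a$, form $\mathcal D_i(a)$ from all samples of the sensors in $J_i$ by removing each group whose label $z$ has $\|\Pi_iz-a\|\le2\kappa_2\delta$.

Call $a$ \emph{right} if $\|a-\Pi_ix\|\le\kappa_2\delta$, and \emph{wrong} if $\|a-\Pi_ix\|>3\kappa_2\delta$. The sensors in $J_i$ have more than $5\sigma$ clean samples, so a sound group and a right option exist. A right option removes every sound group, and a wrong option removes none. Therefore
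\begin{equation}\label{eq:vote}
|\mathcal D_i(a)\setminus\mathcal E|\le\sigma\ \text{ if $a$ is right},\qquad
|\mathcal D_i(a)\setminus\mathcal E|>4\sigma\ \text{ if $a$ is wrong}.
\end{equation}
Let $\hat{\mathcal E}$ range over the empty set and all the sets $\mathcal D_i(a)$. For each $\hat{\mathcal E}$ and each $i$, choose an option $a_i$ that minimizes the score $|\mathcal D_i(a_i)\setminus\hat{\mathcal E}|$. Form the candidate $\sum_ia_i$.

We claim that for some $\hat{\mathcal E}$ no chosen option is wrong. Suppose that $\hat{\mathcal E}=\emptyset$ chooses a wrong option for mode $i$. Let $a$ be a right option for that mode, and take $\hat{\mathcal E}=\mathcal D_i(a)$ instead. By minimality and \eqref{eq:vote}, $|\hat{\mathcal E}|>4\sigma$ and $|\hat{\mathcal E}\setminus\mathcal E|\le\sigma$. Hence $|\mathcal E\setminus\hat{\mathcal E}|<2\sigma$. In every mode, right options now score less than $3\sigma$ and wrong options more than $3\sigma$. This proves the claim. Some candidate is thus within $3n\kappa_2\delta$ of $x$.

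\emph{3) Verification.} That candidate has residual at most $\kappa_3\delta$ at every clean sample. Return any candidate $\hat x$ whose residual exceeds $\kappa_3\delta$ only on an admissible set. The entries of $\Phi(\hat x-x)$ are then at most $(\kappa_3+1)\delta$ in modulus outside two admissible sets. Condition \eqref{eq:rank} and Cramer's rule give $\|\hat x-x\|\le\kappa\delta$.

\emph{4) Exact recovery.} If $\delta=0$, then $x$ solves a rational subsystem of rank $n$. Its entries are rationals with denominators at most a computable number $d$ of polynomial bit length. Run the steps above with noise bound $1/(4\kappa d^2)$, and round by continued fractions.
\end{proof}

\section{Example}\label{sec:example}
The $l_1$ decoder cannot replace the decoder above, even with weights. Fix any $T$ and any $p=n\ge3$. Let
\[
C=I+\mathbf 1\mathbf 1^\top,\qquad A=\operatorname{diag}(1+\tau,\dots,1+n\tau).
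\]
Choose the rational $\tau>0$ so small that all entries of $CA^tC^{-1}-I$ have modulus below $1/p$ for $t<T$. Every $s_i$ equals $p$, so the eigenvector test holds for $q=\lceil p/2\rceil-1$.

Consider minimizing $\sum_{j,t}\pi_{jt}|y_j^{(t)}-c_j^\top A^tz|$ over $z$. The weights $\pi_{jt}\ge0$ are fixed before the data arrive and are not all zero. Let sensor $j$ have the largest total weight $\pi$, and let $z^*$ be column $j$ of $C^{-1}$. Suppose that $x=0$ and that the attacker makes only sensor $j$ report $c_j^\top A^tz^*$. The true state then costs more than $(1-1/p)\pi$, whereas $z^*$ costs at most $(p-1)\pi/p$. A single attacked sensor thus defeats this decoder.

\section{Conclusion}
For rational nonderogatory systems with spectrum in a narrow sector, and windows of length at least $c_0n^{1+\eps}$, moving attacks can be corrected in polynomial time whenever they can be corrected at all. The decoder is not practical as it stands: $\vartheta$ is tiny, $c_0$ and the degree of the running time are large, and our bound on the noise gain is exponential. We leave open whether the factor $n^\eps$ can be removed, and whether arbitrary spectra can be handled with polynomial windows.

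\section*{Appendix}
\subsection*{Proof of Proposition \ref{prop:list}}

The algorithm keeps a pool of approximations to the unknown sequence $f$. For each of several exponential rates, consider the place where the pool is most accurate relative to that rate. The places for some two neighboring rates are far apart. Between them, the error of a combined approximation is essentially either a recurrence of much lower order or a polynomial. Both can be decoded, and doing so improves the pool.

We use the following parameters and conventions.
\begin{enumerate}
\item \emph{Constants.} Let $R=\lceil6/\eps\rceil+1$ and $\gamma_r=2^{r-R-1}\gamma$ for $0\le r\le R$. Put $\gamma_*=\gamma_0^2/16$, $\nu=\lceil2/\gamma_*\rceil$ and $b=2\nu+13$. Choose $\vartheta_0\in(0,1/4]$ with
\begin{equation}\label{eq:angle}
32e\nu\vartheta_0/\gamma_*\le2^{-4\nu(b+2)/\gamma_*}.
\end{equation}
\item \emph{Scales.} The integer $E$ is large in terms of these constants, and asymptotic notation refers to $E\to\infty$. Put $K=2^E$, $N=K^R$, $M=K^{2R+6}$ and
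\[
u_r=K(E^4K)^r,\quad \ell_r=K^3u_r,\quad L_r=Eu_r,\quad Z_r=2^{E^2u_r}=2^{EL_r},\quad H=2M\ell_R+1.
\]
Then $K^{R+4}\le\ell_R\le K^{R+5}$ and $\log H=O(E)$. For $1\le r\le R$ and $n<K^r$, we have $n\le u_{r-1}$ and
\begin{equation}\label{eq:scales}
H^n\le Z_{r-1}^{1/2},\qquad Z_{r-1}^4\le2^{u_r},\qquad L_r=o(\ell_{r-1}).
\end{equation}
\item \emph{Grid.} Data are given at integers, but we work on the finer grid $M^{-1}\mathbb Z$, with shift $\mathsf Sh(t)=h(t+1/M)$. A bound on a grid function over an interval refers to the grid points in it. A \emph{patch} is a set of $N$ consecutive grid points.
\item \emph{Spectra.} A \emph{spectrum} $\Lambda$ is a finite multiset in $\Sigma_{\vartheta_0}$ that is closed under conjugation. The space $V(\Lambda)$ consists of the real grid functions annihilated by $\prod_{\lambda\in\Lambda}(\mathsf S-\lambda^{1/M})$, with principal roots. It is invariant under translation, and any $|\Lambda|$ consecutive values determine an element. For $\rho>0$, division by $\rho^t$ maps it to $V(\Lambda/\rho)$. A \emph{weight of rate $\rho$} is a function $a\rho^t$ with $a>0$.
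\end{enumerate}

\begin{lem}\label{lem:split}
Let $h\in V(\Lambda)$ with $n=|\Lambda|\le N$. Let $X$ and $X'$ be the first and last patches of an interval of length at most $\ell_R$. Suppose that $|h|\le\omega$ on $X$ and $|h|\le\omega'$ on $X'$, where $\omega,\omega'$ are weights of rates $\alpha\le\beta$. Put $\Lambda^\circ=\{\lambda\in\Lambda:\alpha<|\lambda|<\beta\}$. Then some $h^\circ\in V(\Lambda^\circ)$ satisfies
\[
|h-h^\circ|\le H^n(\omega+\omega')
\]
on the interval. If all $|\lambda|\ge\beta$, the bound on $X'$ alone gives $|h|\le H^n\omega'$. If all $|\lambda|\le\alpha$, the bound on $X$ alone gives $|h|\le H^n\omega$.
\end{lem}
\begin{proof}
Number the grid points $0,\dots,d$, so that $2d+1\le H$. Replace $\alpha$, $\beta$ and each $\lambda$ by their $M$th roots. We use induction on $n$ for complex functions and arbitrary nonzero roots, assuming the bounds only at the first $n$ and last $n$ points. Taking real parts then gives the lemma. The case $n=0$ is trivial.

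Choose $\lambda\in\Lambda$, from $\Lambda^\circ$ if possible, and put $g=(\mathsf S-\lambda)h$ on $0,\dots,d-1$. Then $|g|\le2\max(\alpha,|\lambda|)\omega$ at the first $n-1$ points, and $|g|\le2\max(\beta,|\lambda|)\omega'$ at the last $n-1$ points. By induction, $g=g^\circ+\xi+\xi'$, where $g^\circ$ satisfies the recurrence given by the remaining roots in $\Lambda^\circ$, and
\[
|\xi|\le2H^{n-1}\max(\alpha,|\lambda|)\,\omega,\qquad|\xi'|\le2H^{n-1}\max(\beta,|\lambda|)\,\omega'.
\]
The equation $(\mathsf S-\lambda)\phi=\xi$ has a forward and a backward solution, namely
\[
\phi(k)=\sum_{s=0}^{k-1}\lambda^{k-1-s}\xi(s)\qquad\text{and}\qquad\phi(k)=-\sum_{s=k}^{d-1}\lambda^{k-1-s}\xi(s).
\]
We have $|\phi|\le2dH^{n-1}\omega$ for the first if $|\lambda|\le\alpha$, and for the second if $|\lambda|\ge\alpha$. In the same way $(\mathsf S-\lambda)\phi'=\xi'$ has a solution with $|\phi'|\le2dH^{n-1}\omega'$. Put $\psi=h-\phi-\phi'$, so that $(\mathsf S-\lambda)\psi=g^\circ$.

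If $\lambda\in\Lambda^\circ$, take $h^\circ=\psi$. Otherwise $\Lambda^\circ$ is empty and $g^\circ=0$, and we take $h^\circ=0$. If $|\lambda|\le\alpha$, use both forward solutions; then $\psi(k)=\lambda^kh(0)$ and $|\psi|\le\omega$. If $|\lambda|\ge\beta$, use both backward solutions; then $\psi(k)=\lambda^{k-d}h(d)$ and $|\psi|\le\omega'$. The induction closes because $2dH^{n-1}+1\le H^n$. The one-sided statements follow from the same induction with $\xi=0$ and backward solutions, or with $\xi'=0$ and forward solutions.
\end{proof}

In the next two lemmas, $1\le r\le R$, $L=L_r$ and $D=\lfloor\gamma_*L/(4\nu)\rfloor$.

\begin{lem}\label{lem:poly}
Let $h\in V(\Lambda)$ with $n=|\Lambda|<K^r$, and suppose that $|h|\le1$ on $[-\ell_{r-1},L+\ell_{r-1})$. Then some real polynomial $P$ of degree at most $D$ satisfies $|h-P|\le2^{-bL}$ on $[0,L]$.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:split} with $\omega(t)=e^{-\vartheta_0(t+\ell_{r-1}-1)}$ and $\omega'(t)=e^{\vartheta_0(t-L-\ell_{r-1}+1)}$. By \eqref{eq:scales}, on $[0,L]$ we get
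\[
|h-h^\circ|\le2H^ne^{-\vartheta_0(\ell_{r-1}-1)}\le2^{-bL-1}.
\]
In particular, $|h^\circ|\le2$ there. Each root $\lambda_l\in\Lambda^\circ$ has $|\log\lambda_l|\le2\vartheta_0$. So $d_l=\lambda_l^{1/M}-1$ has modulus at most $\mu=4\vartheta_0/M$.

Let $\Delta=\mathsf S-1$. Then $\prod_l(\Delta-d_l)$ annihilates $h^\circ$. Newton interpolation of $z^k$ at the nodes $d_l$ therefore gives
\[
\Delta^kh^\circ(0)=\sum_{j<|\Lambda^\circ|}a_{kj}\Big(\prod_{l\le j}(\Delta-d_l)\,h^\circ\Big)(0).
\]
Here the divided difference $a_{kj}$ is the sum of the $\binom kj$ monomials of degree $k-j$ in $d_1,\dots,d_{j+1}$. Thus $|a_{kj}|\le2^k\mu^{k-n}$. The other factor is at most $2\cdot3^j$ in modulus, so $|\Delta^kh^\circ(0)|\le(2\mu)^k(3/\mu)^n$.

At grid points $t\ge0$ we have $h^\circ(t)=\sum_k\binom{Mt}k\Delta^kh^\circ(0)$. Let $P$ be the sum of the terms with $k\le D$. On $[0,L]$, condition \eqref{eq:angle} gives
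\[
|h^\circ-P|\le(3/\mu)^n\sum_{k>D}\Big(\frac{8e\vartheta_0L}{k}\Big)^k\le2^{o(L)}\,2^{-(b+2)L}\le2^{-bL-1}.\qedhere
\]
\end{proof}

We will use the following interpolation bound. Let $Q$ be a polynomial of degree at most $k$, with $|Q|\le\mu$ at $k+1$ points of $[0,1]$ whose mutual distances are at least $1/L$. By Lagrange's formula, the moduli of its coefficients sum to at most
\begin{equation}\label{eq:lagrange}
\mu\sum_{j=0}^k\frac{(2L)^k}{j!\,(k-j)!}=\mu\,\frac{(4L)^k}{k!}\le\mu e^{4L}.
\end{equation}

\begin{lem}\label{lem:sudan}
From rationals $y_0,\dots,y_{L-1}$ one can compute, in time polynomial in $K$ and the input length, a list of pairs $(X,z)$, where $X\subset[0,L)$ is a patch and $z\in\mathbb Q^X$. The list has the following property. Let $P$ be a real polynomial of degree at most $D$, with $|P|\le2$ at the grid points of $[0,L]$. If $|P(t)-y_t|\le2^{1-bL}$ for at least $\gamma_*L$ integers $t$, then $|P-z|\le2^{-L}$ on $X$ for some listed pair.
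\end{lem}
\begin{proof}
Find a nonzero rational polynomial $F(s,Y)=\sum_{i=0}^\nu a_i(s)Y^i$, with $\deg a_i\le\gamma_*L/2$, that vanishes at all points $(t/L,y_t)$. This linear system has more than $L$ unknowns and $L$ equations. Scale $F$ so that its largest coefficient has modulus one, and let that coefficient belong to $a_{i_0}$.

Put $\zeta=2^{-(2\nu+6)L}$. For each grid point $t$ and each $\varsigma\in\{-1,0,1\}^\nu$, let
\[
\mathcal Y_{t,\varsigma}=\{Y\in[-2,2]:\ |F(t/L,Y)|\le\zeta,\ \ \operatorname{sign}\partial_Y^kF(t/L,Y)=\varsigma_k\text{ for }1\le k\le\nu\}.
\]
For every patch $X$ and every $\varsigma$ for which these sets are nonempty on $X$, output rationals $z(t)$ within $2^{-2L}$ of $\mathcal Y_{t,\varsigma}$.

To prove correctness, let $Q(s)=F(s,P(Ls))$. Its degree is at most $3\gamma_*L/4$. At $\gamma_*L$ or more of the points $t/L$, comparison with $F(t/L,y_t)=0$ gives $|Q|\le O(L)2^{-bL}$. By \eqref{eq:lagrange} and $e^4<2^6$, we get $|Q|\le\zeta$ on $[0,1]$.

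There is an even integer $t_0\in[0,L)$ with $|a_{i_0}(t/L)|\ge e^{-4L}$ for all $t\in[t_0,t_0+1]$. Otherwise, choosing one violating point from each such interval would make \eqref{eq:lagrange} contradict the normalization. Now consider the polynomials $t\mapsto\partial_Y^kF(t/L,P(t))$ for $1\le k\le\nu$. The nonzero ones have at most $\nu L$ zeros in total. Since $M\ge N(\nu L+1)$, some patch $X\subset[t_0,t_0+1)$ has none of these zeros in its convex hull. Hence there is one $\varsigma$ with $P(t)\in\mathcal Y_{t,\varsigma}$ for all $t\in X$.

By Thom's lemma, the sign conditions define a point or an interval, on which $F(t/L,\cdot)$ is monotone. So $\mathcal Y_{t,\varsigma}$ is a point or an interval. If its length $d$ is positive, interpolation at $\nu+1$ equally spaced interior points bounds the coefficients of $F(t/L,\cdot)$ by $O(\zeta d^{-\nu})$. For $t\in X$, one of them has modulus at least $e^{-4L}$. Thus $d=O(2^{-2L})$, and the lemma follows.
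\end{proof}

We now choose the rates mentioned in the outline. Let $\theta=(1+1/(K^3M))^M$, so that $2\le\theta^{K^3}\le4$. Given a spectrum $\Lambda$ of size $n\ge1$, sort it by modulus. Mark the first element, the last element and every $\lceil n/K\rceil$th element. For each marked $\lambda$, with $\theta^k\le|\lambda|<\theta^{k+1}$, take the four numbers $\theta^{k-1},\dots,\theta^{k+2}$. The distinct numbers obtained are the \emph{guide rates} $\rho_1<\dots<\rho_w$, and $w\le4(K+2)$. Every $\lambda\in\Lambda$ satisfies $\theta\rho_1\le|\lambda|\le\rho_w/\theta$.

Call $i\in\{0,\dots,w\}$ \emph{narrow} if $0<i<w$ and $\rho_{i+1}=\theta\rho_i$, and \emph{wide} otherwise. Put $\Lambda_0=\Lambda_w=\emptyset$. For the other wide $i$, put
\[
\Lambda_i=\{\lambda\in\Lambda:\rho_i/\theta<|\lambda|<\theta\rho_{i+1}\}.
\]
Each set of four powers lies on one side of a wide gap, so $\Lambda_i$ contains no marked element. Therefore
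\begin{equation}\label{eq:drop}
|\Lambda_i|<n/K.
\end{equation}
At level $r\ge1$, we divide $[0,\ell_r)$ into $E^4K$ half-open \emph{blocks} of length $\ell_{r-1}$, and we write $Z=Z_{r-1}$.

\begin{lem}\label{lem:local}
Let $1\le n=|\Lambda|<K^r$. Let $G$ be a set of at least $\gamma'\ell_r$ integers in $[0,\ell_r)$, where $\gamma'\ge4\gamma_*$. Call a block \emph{good} if it contains at least $\gamma'\ell_{r-1}/2$ points of $G$. For $1\le k\le w$, let $X_k\subset[0,\ell_r)$ be a patch and let $W_k$ be a weight of rate $\rho_k$.

Then there are an index $i\in\{0,\dots,w\}$, a weight $W\in\{W_1,\dots,W_w,Z_r\}$ and three good blocks $B^-,B,B^+$, in this order, such that $W\ge Z_r$ on these blocks and the following holds. Let $h\in V(\Lambda)$ satisfy $|h|\le Z^2W_k$ on $X_k$ for $k\in\{i,i+1\}\cap[1,w]$.
\begin{enumerate}
\item[(a)] If $i$ is wide, then some $h^\circ\in V(\Lambda_i)$ satisfies $|h-h^\circ|\le Z^{-3}W$ on $B^-\cup B^+$.
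\item[(b)] If $i$ is narrow, then each of $B^-$ and $B^+$ contains an interval $[t_0,t_0+L_r)$, $t_0\in\mathbb Z$, with at least $\gamma_*L_r$ points of $G$. With the origin moved to $t_0$, the function $h/(2^{3u_r}W)$ satisfies the hypothesis of Lemma \ref{lem:poly}.
\end{enumerate}
\end{lem}
\begin{proof}
There are at least $\gamma'E^4K/2$ good blocks. Let $X_0$ and $X_{w+1}$ be the first and last patches of $[0,\ell_r)$. Count the good blocks to the left of each $X_k$, and telescope over $k$. Since $w=O(K)$, for some $i$ there are $\Omega(E^4)$ good blocks to the right of $X_i$ and to the left of $X_{i+1}$.

The functions $W_i$, $W_{i+1}$ and $Z_r$ have affine logarithms; we omit $W_0$ and $W_{w+1}$, which are undefined. So the interval between the two patches splits into at most three subintervals, on each of which one of these functions is the largest. Take a subinterval that contains $\Omega(E^4)$ good blocks, and let $W$ be the largest function there. Discard its first and last $E^3$ good blocks, and choose $B^-,B,B^+$ among the rest.

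(a) Apply Lemma \ref{lem:split} between $X_i$ and $X_{i+1}$, with
\[
\omega(t)=Z^2W_i(t)\,\theta^{\max X_i-t},\qquad\omega'(t)=Z^2W_{i+1}(t)\,\theta^{t-\min X_{i+1}}.
\]
Use the one-sided form if $i=0$ or $i=w$. The blocks $B^\pm$ are at distance at least $E^3\ell_{r-1}$ from both patches, and $\theta^{E^3\ell_{r-1}}\ge Z^E$. The error there is at most $2H^nZ^{2-E}W\le Z^{-3}W$.

(b) Let $\mu$ be the maximum of $W_{i+1}/W_i$ on $[0,\ell_r]$. On that interval, $\mu W_i\le\theta^{\ell_r}W_{i+1}\le4^{u_r}W_{i+1}$. Apply Lemma \ref{lem:split} with $\omega=Z^2W_i$ and $\omega'=Z^2\mu W_i$. These have equal rates, so $h^\circ=0$. On the chosen subinterval, \eqref{eq:scales} gives
\[
|h|\le H^nZ^2(1+4^{u_r})W\le2^{3u_r}W.
\]
That subinterval contains $B^\pm$ and their neighboring blocks. Finally, a block is covered by at most $2\ell_{r-1}/L_r$ intervals of length $L_r$ lying inside it. In a good block, one of them has at least $\gamma'L_r/4\ge\gamma_*L_r$ points of $G$.
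\end{proof}

\begin{lem}\label{lem:small}
Let $0\le r\le R$, $|\Lambda|<K^r$ and $h\in V(\Lambda)$. If $|h|\le1$ on a set $G$ of at least $\gamma_r^2\ell_r/4$ integers in $[0,\ell_r)$, then $|h|\le Z_r$ on some patch in $[0,\ell_r)$.
\end{lem}
\begin{proof}
We use induction on $r$. The case $h=0$ is trivial and includes $r=0$. Otherwise $h$ vanishes on no patch. So for each $k$ there is a smallest weight $W_k$ of rate $\rho_k$ that bounds $|h|$ on some patch $X_k\subset[0,\ell_r)$. Apply Lemma \ref{lem:local} with $\gamma'=\gamma_r^2/4$. It suffices to find a patch on which $|h|<W$, because minimality then forces $W=Z_r$.

Suppose that $i$ is wide. On $G\cap B^-$ we have $|h^\circ|\le1+Z^{-3}W\le2Z^{-3}W$. This set has density at least $\gamma_r^2/8\ge\gamma_{r-1}^2/4$ in $B^-$. By \eqref{eq:drop}, the induction hypothesis applies to $h^\circ/(2Z^{-3}W)$. On some patch in $B^-$ we obtain $|h|\le(2Z^{-2}+Z^{-3})W<W$.

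Suppose that $i$ is narrow, and put $L=L_r$. On the interval in $B^-$, Lemma \ref{lem:poly} gives a polynomial $P$ within $2^{-bL}$ of $h/(2^{3u_r}W)$. Since $W\ge2^{EL}$ there, we have $|P|\le2^{1-bL}$ at more than $D$ integers. By \eqref{eq:lagrange}, $|P|\le2^{-L}$ on the whole interval. Hence $|h|\le2^{1-L+3u_r}W<W$ on it.
\end{proof}

\begin{lem}\label{lem:alg}
For each $1\le r\le R$ there is a deterministic algorithm, running in time polynomial in $K$ and the input length, with the following specification. Its input consists of rationals $y_0,\dots,y_{\ell_r-1}$ and a spectrum $\Lambda$ of size $n<K^{r-1}$, given by the numbers $\lambda^{1/M}$, which are assumed to be Gaussian rationals. Its output is a list of pairs $(X,z)$, where $X\subset[0,\ell_r)$ is a patch and $z\in\mathbb Q^X$. If $f\in V(\Lambda)$ satisfies $|f(t)-y_t|\le1$ on a set $G$ of at least $\gamma_r\ell_r$ integers, then $|f-z|\le Z_r$ on $X$ for some listed pair.
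\end{lem}
\begin{proof}
We use induction on $r$. If $n=0$, which includes the case $r=1$, output zero on any patch. Now let $n\ge1$.

Represent elements of $V(\Lambda)$ by their \emph{coordinates}, that is, their values at the first $n$ grid points. One can compute integers $b_1,b_2,b_3$, bounded by a polynomial in $K$ and the input length, with these properties:
\begin{itemize}
\item Every $f$ as in the statement has coordinates of modulus at most $2^{b_1}$. To see this, apply Lemma \ref{lem:small} to $f/(1+\max_t|y_t|)$ and run the recurrence from the resulting patch.
\item Changing the coordinates by at most $2^{-b_2}$ changes the values on $[0,\ell_r)$ by at most one.
\item On $[0,\ell_r)$, $2^{-b_3}\rho_k^t<1$ and $\max(1,|f(t)|)\le2^{b_3}\rho_k^t$, for all $k$ and all such $f$.
\end{itemize}
Let $\mathcal W$ consist of the constant $Z_r$ and the weights $2^U\rho_k^t$ with integers $|U|\le b_3$. These weights are rational on the grid.

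A \emph{claim} consists of a patch $X$, values $z\in\mathbb Q^X$ and a tolerance function $\tau$. It is \emph{true} if $|f-z|\le\tau$ on $X$. To \emph{fit} some claims is to find, by linear programming, an element $g\in V(\Lambda)$ that satisfies them and has coordinates of modulus at most $2^{b_1}$. Infeasible fits are skipped. If the claims are true, the fit exists and $|f-g|\le2\tau$ on their patches.

\emph{The algorithm.} Start with the pool $\{0\}$, and perform the following round $2wb_3+1$ times.
\begin{enumerate}
\item \emph{Select.} For each block $B$ and each $W\in\mathcal W$, say that $g$ covers an integer $t\in B$ if $|y_t-g(t)|\le2W(t)$. While some pool element covers at least $\gamma_{r-1}\ell_{r-1}/2$ integers not yet covered for this pair $(B,W)$, select it. For each selected $g$ and each patch $X\subset B$, make the claim $(X,g|_X)$ with tolerance $3ZW$.
\item \emph{Join.} Fit every single claim and every pair of claims from Step 1.
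\item \emph{Refine.} For each fit $g$ from Step 2, each block $B$ and each $W\in\mathcal W$, of rate $\rho$, make the following calls.
\begin{itemize}
\item For each wide $i$, call level $r-1$ on $B$, with spectrum $\Lambda_i/\rho$ and data $(y-g)/(Z^{-2}W)$.
\item For each run of $L_r$ consecutive integers in $B$, call Lemma \ref{lem:sudan} with data $(y-g)/(2^{3u_r}W)$.
\end{itemize}
Undo the scaling of each output, add $g$, and make the result a claim with tolerance $2W/Z$.
\item \emph{Update.} Fit every pair of claims from Step 3. Round the coordinates toward zero to multiples of $2^{-b_2}$, and add the results to the pool.
\end{enumerate}
At the end, output the restriction of every pool element to every patch in $[0,\ell_r)$.

\emph{Running time.} Step 1 selects at most $2/\gamma_{r-1}$ elements for each pair $(B,W)$, however large the pool is. Each round therefore makes polynomially many calls and adds polynomially many elements. Rounding keeps the bit length of all pool elements below one fixed polynomial. The recursion depth is at most the constant $R$, so the total time is polynomial.

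\emph{Correctness.} Fix $f$ and $G$. Define good blocks as in Lemma \ref{lem:local} with $\gamma'=\gamma_r$, so that each has at least $\gamma_{r-1}\ell_{r-1}$ points of $G$. At the start of a round, let $U_k$ be the least integer for which some pool element $g_k$ and some good block $B_k$ satisfy
\begin{equation}\label{eq:potential}
\max(1,|f-g_k|)\le W_k:=2^{U_k}\rho_k^t\quad\text{on }B_k.
\end{equation}
The algorithm does not need to know these integers. They lie in $[-b_3,b_3]$, and they never increase because the pool only grows.

Consider Step 1 for $(B_k,W_k)$. The element $g_k$ covers all of $G\cap B_k$. When selection stops, at least $\gamma_{r-1}\ell_{r-1}/2$ points of this set are therefore covered. So one selected element $g$ covers at least $\gamma_{r-1}^2\ell_{r-1}/4$ of them, and $|f-g|\le3W_k$ at those points. Since $n<K^{r-1}$, Lemma \ref{lem:small} applies at level $r-1$ to $(f-g)/(3W_k)$. It yields a patch $X_k\subset B_k$ on which the claim made from $g$ is true.

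Apply Lemma \ref{lem:local} to these patches and weights, obtaining $i$, $W$ and $B^-,B,B^+$. In Step 2, let $g$ fit the true claims with indices in $\{i,i+1\}\cap[1,w]$. Then $h=f-g$ meets the hypothesis of that lemma, because $6Z\le Z^2$. We check that Step 3, with this $g$ and $W$, makes a true claim in each of $B^-$ and $B^+$.
\begin{itemize}
\item If $i$ is wide, then $|y-g-h^\circ|\le1+Z^{-3}W\le Z^{-2}W$ on $G\cap B^\pm$. By \eqref{eq:drop} and induction, the call returns $h^\circ$ on some patch with error at most $Z\cdot Z^{-2}W$. The error for $h$ is at most $(Z^{-1}+Z^{-3})W\le2W/Z$.
\item If $i$ is narrow, put $L=L_r$. The scaled data differ from $h/(2^{3u_r}W)$ by at most $2^{-EL}$ on $G\cap B^\pm$. Lemmas \ref{lem:poly} and \ref{lem:sudan} thus apply on the intervals given by Lemma \ref{lem:local}(b). The call returns $h$ on some patch with error at most $2^{1-L+3u_r}W\le2W/Z$.
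\end{itemize}

In Step 4, let $g'$ fit these two true claims. Lemma \ref{lem:split} with $\omega=\omega'=4W/Z$ gives $|f-g'|\le8H^nW/Z\le W/4$ on $B$. Since $W\ge Z_r\ge4$ there, the rounded element $g''$ satisfies
\[
\max(1,|f-g''|)\le W/2\quad\text{on }B.
\]
If $W=Z_r$, the output will contain the required pair. Otherwise $W=W_k$ for some $k$, and comparison with \eqref{eq:potential} shows that $U_k$ has decreased. This can happen at most $2wb_3$ times, so some round succeeds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Put $\vartheta=\vartheta_0/2$. Let $E$ be the least integer that is large enough for the estimates above and satisfies $K^{R-1}>n$. Since $(R+5)/(R-1)\le1+\eps$, we have $\ell_R\le c_*n^{1+\eps}\le T$ for a suitable constant $c_*$. Also $M\le T^2$, and $Z_R$ is moderate.

The window is covered by at most $2T/\ell_R$ subwindows of length $\ell_R$. Any set of $\gamma T$ times therefore has at least $\gamma_R\ell_R$ points in one of them.

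Let $\Lambda$ be the multiset of roots of $\chi$. Write $f\in V_\chi$ as $\sum_\lambda P_\lambda(t)\lambda^t$ with polynomials $P_\lambda$. With principal powers, this formula extends $f$ to an element of $V(\Lambda)$. Running the grid recurrence forward or backward across the window takes at most $MT$ steps, so it amplifies values by only a moderate factor.

(a) For $\delta>0$, Lemma \ref{lem:small} at level $R$ gives a patch on which $|f|\le Z_R\delta$. The recurrence then gives $|f|\le\kappa\delta$ at every grid point of $[0,T)$. The case $\delta=0$ follows by taking a limit.

(b) The proof of (a) bounds every relevant $f$ on the grid by $\kappa(\delta+\max_t|y_t|)$. Approximate the numbers $\lambda^{1/M}$ by Gaussian rationals, preserving conjugate pairs, to obtain a spectrum $\tilde\Lambda$. Let $\tilde f\in V(\tilde\Lambda)$ have the same coordinates as $f$. The companion matrices $\mathcal C$ and $\tilde{\mathcal C}$ of the two grid recurrences satisfy, in the induced norm,
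\[
\|\mathcal C^k-\tilde{\mathcal C}^k\|\le k\max(\|\mathcal C\|,\|\tilde{\mathcal C}\|)^{k-1}\|\mathcal C-\tilde{\mathcal C}\|.
\]
Polynomially many bits of accuracy thus ensure that $|f-\tilde f|\le\delta$ on $[0,T)$. They also ensure that $\tilde\Lambda\subset\Sigma_{\vartheta_0}$ and that each modulus changes by a factor of at most two.

Run Lemma \ref{lem:alg} at level $R$ on each subwindow, with spectrum $\tilde\Lambda$ and data $y/(2\delta)$. After rescaling, some output is within $2Z_R\delta$ of $\tilde f$ on its patch. Extend the first $n$ values of each output by the recurrence of $\tilde\Lambda$, and list the resulting values at $0,\dots,T-1$. The amplification is bounded in terms of $n$, $MT$ and the moduli of the roots. It is therefore moderate, whatever accuracy was used for $\tilde\Lambda$. One listed sequence is thus within $\kappa\delta$ of $f$, after enlarging $\kappa$.
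\end{proof}

\end{document}
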